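# Logarithmic Convergence of Null Controls and Observability Constants under Shape Design, and Its Sharpness on Long Convex Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\partial_ty-\operatorname{div}(A\nabla y)=0$ with $A=\operatorname{diag}(1,\dots,1,x_N^\alpha)$, $0\le\alpha<1$, on a bounded convex domain. The control acts on the upward-facing boundary, which is assumed to stay away from $\{x_N=0\}$. Shape design removes a layer of thickness about $\delta$, and at positive times the solutions converge like a power of $\delta$. We first prove that the minimal null controls converge at the rate $|\log\delta|^{-1/2}$, and that their costs and the best observability constants converge at the rate $|\log\delta|^{-1}$. We then show that these rates are attained on fixed planar domains, which may be $C^\infty$, with a sufficiently long flat top and bottom, when the new bottom is partly flat and partly bent. For controls and costs this holds for every control time and an open set of data. For the observability constant it holds for large control times, on domains with short ends observed in their upper half.

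## 1. Introduction

The controllability of parabolic equations that degenerate at the boundary is usually studied by Carleman estimates [5] or, in one dimension, by the moment method [6]. In higher dimensions, the integrations by parts near the degenerate boundary are hard to justify. The shape design method [2] avoids them by working on slightly smaller domains. It has been applied to a degenerate boundary point [3], to a degenerate face [1], and to mixed boundary conditions [4].

In [1], Yang and Guo prove that the approximating solutions converge and that the observability constants stay bounded. It is natural to ask whether the method also approximates the best constant and the optimal control, and how accurately.

For the heat equation on varying domains, weak convergence of null controls along exhaustions is studied in [7], uniform cost bounds in [8], and controls that desensitize a functional to domain variations in [9]. To our knowledge, the published literature gives neither a rate nor a lower bound for the question above. We determine the optimal general rate and show that it is attained within the class of domains of [1].

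Let $N\ge2$, $0\le\alpha<1$, $T>0$, and
$$A=\operatorname{diag}(1,\dots,1,x_N^\alpha),\qquad \mathcal A=-\operatorname{div}(A\nabla\,\cdot\,).$$

**Notation 1.1.** The domain $\Omega=\Omega_0\subset\mathbb R^{N-1}\times(0,\infty)$ is bounded and convex. We assume that
$$\Gamma^+=\{x\in\partial\Omega:\nu\cdot e_N>0\}\subset\{x_N\ge h_0\}$$
for some $h_0>0$, as is the case in [1]. The approximating domains $\Omega_\delta$ are convex and satisfy
$$\Omega\cap\{x_N>2\delta\}\subset\Omega_\delta\subset\Omega\cap\{x_N>\delta\}.$$
Throughout, $\delta>0$ is small, $\ell=|\log\delta|$, and $d\in\{0,\delta\}$.

For $y^0\in L^2(\Omega)$ and $v\in\mathcal U=L^2(0,T;L^2(\Gamma^+))$, consider
$$\begin{cases}\partial_ty+\mathcal Ay=0&\text{in }\Omega_d\times(0,T),\\ y=\mathbf 1_{\Gamma^+}\,v(T-t)/(A\nu\cdot\nu)&\text{on }\partial\Omega_d\times(0,T),\\ y(0)=y^0&\text{in }\Omega_d.\end{cases}\tag{1.1}$$
We call $v$ a *null control* if $y(T)=0$, and write $v_d=v_d(y^0)$ for the null control of least norm. Let $K_d$ be the best constant in
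$$\int_{\Omega_d}\varphi(T)^2\,dx\le K_d\int_0^T\!\!\int_{\Gamma^+}|\partial_\nu\varphi|^2\,dS\,dt,$$
where $\varphi$ ranges over the solutions with zero boundary data. By duality, $K_d=\sup_{\|y^0\|\le1}\|v_d(y^0)\|^2$.

Our first result holds for all these domains.

**Theorem 1.1.** There is $C=C(\alpha,\Omega,T)$ such that, for small $\delta$ and $\|y^0\|\le1$,
$$\|v_\delta-v_0\|^2+\big|\|v_\delta\|^2-\|v_0\|^2\big|+|K_\delta-K_0|\le\frac{C}{|\log\delta|}.$$

The lower bounds concern the following geometry.

**Hypothesis $(H_R)$.** We have $N=2$ and
$$\Omega\cap\{|x_1|<R\}=(-R,R)\times(0,1),\qquad \Omega_\delta\cap\{|x_1|<R\}=\{|x_1|<R,\ \delta\phi(x_1)<x_2<1\}.$$
Here $\phi$ is convex and independent of $\delta$, with $\phi=1$ on $(-R,0]$ and $1<\phi\le2$ on $(0,R)$.

**Theorem 1.2.** There is $R_1=R_1(\alpha)$ with the following property. Assume $(H_R)$ with $R\ge R_1$, and let $T>0$. For every $y^0$ in a nonempty open subset of $L^2(\Omega)$ there is $c>0$ such that, for all small $\delta$,
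$$\|v_\delta\|^2-\|v_0\|^2\ge\frac c{|\log\delta|},\qquad \|u-v_0\|^2\ge\frac c{|\log\delta|},\tag{1.2}$$
where $u$ is any null control for $y^0$ on $\Omega_\delta$.

**Theorem 1.3.** There is $R_2=R_2(\alpha)$ with the following property. Assume $(H_R)$ with $R\ge R_2$, $\Omega\subset\{|x_1|<R+1\}$ and $\Gamma^+\subset\{x_2\ge\frac12\}$. For every $T\ge T_0(\alpha,\Omega)$ there are $c,C>0$ such that, for all small $\delta$,
$$\frac c{|\log\delta|}\le K_\delta-K_0\le\frac C{|\log\delta|}.$$

**Remark 1.1.** These hypotheses allow $C^\infty$ domains and nested $C^\infty$ approximations, as well as $y^0\in C_0^\infty(\Omega)$. Take a smoothly rounded long rectangle with lower boundary $x_2=g_0(x_1)$, and a smooth convex $\phi\le\frac32$ defined on its whole width. Let $M(a,b)$ be a smooth, convex, nondecreasing function equal to $\max(a,b)$ for $|a-b|\ge\frac14$. Then $x_2=\delta M(\phi,g_0/\delta)$ is a suitable lower boundary for $\Omega_\delta$.

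In particular, even for the heat equation ($\alpha=0$), the best observability constant is not Hölder continuous for the Hausdorff distance on smooth convex domains. We do not claim that every domain or every approximating family attains the logarithmic rate.

The mechanism is as follows. The bend of the new bottom scatters the controlled solution into high tangential frequencies $k$. The scattered part has relative size $\delta^{1-\alpha}$, but cancelling it from $\Gamma^+$ costs a factor $e^{ck}$. A bounded null control cannot pay this when $k$ is a large multiple of $\ell$. It must therefore suppress the flux near the bend, which an optimal control for $\Omega$ need not do.

Several tools are borrowed. Lemma 3.1 follows Davies's use of Hardy's inequality [10]. Section 4 combines a modification of the weight of [1] with logarithmic convexity [11] and Miller's telescoping argument [12]. The norm $\|\cdot\|_*$ of Section 5 is related to the semigroup on the reachable space [15]. Section 7 uses the classical biorthogonal functions of the moment method [13] and the integrated observability estimate of [14]. The last step of Proposition 6.1 quantifies the classical relation between supports and analytic wave front sets [16, Section 8.5].

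Section 2 fixes the functional setting, and Section 3 compares the solutions. Section 4 gives a uniform bound on the cost in small time. Theorem 1.1 is proved in Section 5. Section 6 derives the constraint created by the bend, and Section 7 proves Theorems 1.2 and 1.3.

## 2. Solution spaces

Let $V_d$ be the completion of $C_0^\infty(\Omega_d)$ for $\|u\|_V^2=\int A\nabla u\cdot\nabla\bar u$. Functions are extended by zero, and unmarked norms are $L^2$ norms. Put
$$\zeta(x)=\frac{x^{1-\alpha}}{1-\alpha},\qquad L=\frac2{2-\alpha},\qquad r(x)=Lx^{1-\alpha/2}.$$
Hardy's inequality [1, Lemma 2.2] and the Cauchy–Schwarz inequality give
$$\|x_N^{\alpha/2-1}u\|\le\frac2{1-\alpha}\|u\|_V,\qquad |u(x',x_N)|^2\le\zeta(x_N)\int_0^{x_N}t^\alpha|\partial_Nu(x',t)|^2dt.\tag{2.1}$$
The embedding $V_d\subset L^2$ is compact [1, Corollary 2.1]. Let $\mathcal A_d$ be the associated self-adjoint operator and $\mathcal E_d$ the linear span of its eigenfunctions. We regard $G_d=\mathcal A_d^{-1}$ and $S_d(t)=e^{-t\mathcal A_d}$ as operators on $L^2(\Omega)$, by restriction and extension by zero.

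Write $Bu=\partial_\nu u|_{\Gamma^+}$. On a bounded convex domain, a uniformly elliptic Dirichlet problem with Lipschitz coefficients has $H^2$ regularity, with a constant depending only on the coefficients and the diameter [17, Sections 3.1–3.2]. Hence, if $u\in V_0$ and $\mathcal Au=f$ in $\Omega\cap\{x_N>h_0/2\}$, a cutoff and the trace theorem give
$$\|Bu\|\le C_B(\|f\|+\|u\|_V).\tag{2.2}$$

Put $T_1=\min(T,1)$. We call a constant *uniform* if it depends only on $\alpha$, $\sup_\Omega x_N$, $T_1$ and $C_B$. For the domains of Theorem 1.3, a partition of unity in $x_1$ shows that $C_B$ is bounded independently of $R$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal U$, and put $O_d\varphi=BS_d(\cdot)\varphi|_{(0,T)}$. Equation (1.1) is understood by transposition. Thus $v$ is a null control if and only if
$$\langle v,O_d\varphi\rangle=(y^0,S_d(T)\varphi)\qquad\text{for all }\varphi\in\mathcal E_d.\tag{2.3}$$
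Let $\mathcal M_d$ be the closure of $O_d\mathcal E_d$ in $\mathcal U$, and let $\mathcal N_d=\mathcal M_d^\perp$. Then $v_d\in\mathcal M_d$, and $\mathcal N_d$ consists of the controls that steer $0$ to $0$.

## 3. Shape design

Every vertical ray going up from a point of $\Omega$ stays in $\Omega$ below height $h_0$. By convexity of $\Omega_\delta$, it follows that
$$\nu\cdot e_N\le0\quad\text{a.e. on }\partial\Omega_\delta\setminus\Gamma^+.\tag{3.1}$$

**Lemma 3.1.** Let $\gamma=(1-\alpha)/4$. For $\|f\|\le1$ and $t>0$,
$$\|(G_0-G_\delta)f\|_V+\|B(G_0-G_\delta)f\|\le C\delta^\gamma,$$
$$\|(S_0(t)-S_\delta(t))f\|_V+\|B(S_0(t)-S_\delta(t))f\|\le C\delta^\gamma(1+t^{-2}).$$

**Proof.** Let $u=G_0f$ and $p=\max(x_N,\delta)^{-\gamma}$. Testing the equation with $p^2u$ and using (2.1), we get
$$\|pu\|_V^2=(f,p^2u)+\int x_N^\alpha p'^2u^2\le C\|pu\|_V+\tfrac14\|pu\|_V^2.$$
So $\|pu\|_V\le C$. Let $\rho(x_N)$ be a cutoff equal to $1$ on $[0,3\delta]$ and to $0$ beyond $4\delta$. Since $|\rho/p|+x_N|(\rho/p)'|\le C\delta^\gamma$, (2.1) gives $\|\rho u\|_V\le C\delta^\gamma$. Now $(1-\rho)u\in V_\delta$, and $G_\delta f$ is the orthogonal projection of $u$ onto $V_\delta$. With (2.2), this proves the first estimate.

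The function $\psi(s)=s^{-1}e^{-1/s}\mathbf 1_{s>0}$ belongs to $H^2(\mathbb R)$. By Fourier inversion, $\|\psi(X)-\psi(Y)\|\le C\|X-Y\|$ for bounded self-adjoint $X,Y$. Since $\mathcal A_dS_d(t)=t^{-1}\psi(G_d/t)$, we obtain
$$\|\mathcal A_0S_0(t)-\mathcal A_\delta S_\delta(t)\|\le C\delta^\gamma t^{-2}.$$
The second estimate follows from $S_d(t)=G_d\mathcal A_dS_d(t)$. $\square$

## 4. Carleman estimates

The sharp rate requires the exponent $1/t$ in the following bound.

**Proposition 4.1.** There is $C_0$, depending only on $\alpha$ and $\sup_\Omega x_N$, such that
$$\|S_d(t)\varphi\|\le e^{C_0/t}\|BS_d(\cdot)\varphi\|_{L^2(0,t;L^2(\Gamma^+))},\qquad 0<t\le1,\quad\varphi\in\mathcal E_d.$$

We first take $d=\delta$ and write $\varphi(t)=S_\delta(t)\varphi\in H^2(\Omega_\delta)\cap H_0^1(\Omega_\delta)$.

### 4.1 Computation

Let $a$ be large, $h=a^{-1/2}$ and $r=r(x_N)$. Put
$$g(r)=a\Big(r+\frac r{r+h}\Big),\qquad q=x_N^{\alpha/2}g,\qquad z=\varphi\exp\int_0^rg.$$
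A dot denotes $d/dr$ and a prime denotes $d/dx_N$. Then $\partial_tz=P_1z+P_2z$, where
$$P_1z=-2q\,\partial_Nz-q'z,\qquad P_2z=-\mathcal Az+g^2z.$$
Integration by parts gives
$$(P_1z,P_2z)=\int2\dot g\,\big(x_N^\alpha|\partial_Nz|^2+g^2z^2\big)+\int x_N^\alpha q''z\,\partial_Nz-\int_{\partial\Omega_\delta}q\,\nu_N(A\nu\cdot\nu)|\partial_\nu z|^2.$$
Here
$$\dot g=a+\frac{ah}{(r+h)^2},\qquad q'=\dot g+\frac\alpha{2-\alpha}\frac gr,\qquad |x_N^{\alpha/2}q''|\le\frac{3a}{(r+h)^2}\le3\sqrt a\,\dot g.$$

### 4.2 Estimation

By Young's inequality, the two volume integrals add up to at least
$$\int\dot g\,\big(x_N^\alpha|\partial_Nz|^2+2g^2z^2-\tfrac94az^2\big).$$
On $\{r<a^{-3/4}\}$ we have $\dot g\asymp a^{3/2}$, and (2.1) gives $\int x_N^\alpha|\partial_Nz|^2\ge ca^{3/2}\int z^2$ over this set. On its complement, $g^2\ge a^{3/2}/4$ and $\dot gg^2\ge a^3/16$. Put $H=\|z\|^2$. Using (3.1), we obtain for large $a$
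$$(P_1z,P_2z)\ge ca^3H-e^{Ca}\|B\varphi\|^2.$$

We have $H'=2(P_2z,z)$ and $H''=4\|P_2z\|^2+4(P_1z,P_2z)$, where primes now denote time derivatives. For $0<\tau\le1$ let $\vartheta(t)=2ca^3(t-\tau/2)^2$. Then
$$(e^{-\vartheta}H)''=e^{-\vartheta}\big(\|2P_2z-\vartheta'z\|^2+4(P_1z,P_2z)-\vartheta''H\big)\ge-4e^{Ca}\|B\varphi\|^2.$$
Compare the value at $\tau/2$ with those at $0$ and $\tau$. Since $\|\varphi(t)\|$ decreases,
$$\|\varphi(\tau)\|^2\le e^{C'a}\Big(e^{-ca^3\tau^2/2}\|\varphi(0)\|^2+\int_0^\tau\|B\varphi\|^2\Big).$$
Take $a=M/\tau$ with $M$ large and $cM^2\ge4C'$, and translate time by $\tau$. With $M'=C'M$,
$$e^{-M'/\tau}\|\varphi(2\tau)\|^2-e^{-2M'/\tau}\|\varphi(\tau)\|^2\le\int_\tau^{2\tau}\|B\varphi\|^2.$$
Summing over $\tau=2^{-j}t$, $j\ge1$, proves the proposition for $d=\delta$. For $d=0$, apply this case on $(t/2,t)$, let $\delta\to0$ using Lemma 3.1, and double $C_0$. $\square$

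## 5. Observability and the upper bound

By Proposition 4.1, null controls exist in every time. Moreover, each $v\in\mathcal M_d$ equals $B\varphi(\cdot)$ for a solution $\varphi$ on $(0,\infty)$ which satisfies, with uniform constants,
$$\begin{aligned}\|\varphi(\tau)\|&\le Ce^{C_0/\tau-c\tau}\|v\|&&(\tau>0),\\ \|B\varphi(\tau)\|+\|B\mathcal A\varphi(\tau)\|&\le Ce^{-c\tau}\|v\|&&(\tau\ge T_1/2).\end{aligned}\tag{5.1}$$
Put $v^t=B\varphi(\cdot+t)|_{(0,T)}\in\mathcal M_d$ and
$$\|v\|_*=\sup\{|\langle v,O_d\mathcal A\psi\rangle|:\psi\in\mathcal E_d,\ \|O_d\psi\|\le1\}\in[0,\infty].$$
From (2.3) and (5.1),
$$\|v_d(y^0)\|_*\le C\|y^0\|.\tag{5.2}$$

**Lemma 5.1.** For $v\in\mathcal M_d$ and $0<t\le T_1/2$, with a uniform constant,
$$\|v\|\le C\|v\|_*,\qquad \|v^t-v\|^2+\int_0^t\|v(\tau)\|^2d\tau\le Ct\|v\|_*^2.$$

**Proof.** By (5.1), $\|O_dS_d(t)\psi\|\le Ce^{-ct}\|O_d\psi\|$. Integration in $t$ gives $\|O_dG_d\psi\|\le C\|O_d\psi\|$, and hence the first inequality. Next,
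$$\langle v,O_d\psi-O_dS_d(t)\psi\rangle=\int_0^t\langle v,O_d\mathcal AS_d(s)\psi\rangle\,ds\le Ct\|v\|_*\|O_d\psi\|.$$
By density, $\langle v,v-v^t\rangle\le Ct\|v\|_*\|v\|$. Also, (5.1) gives
$$\|v^t\|^2-\|v\|^2\le Ct\|v\|^2-\int_0^t\|v(\tau)\|^2d\tau.$$
Insert both bounds in $\|v^t-v\|^2=2\langle v,v-v^t\rangle+\|v^t\|^2-\|v\|^2$. $\square$

**Lemma 5.2.** Let $u_0,u_\delta$ be null controls for the same $y^0$ on $\Omega_0,\Omega_\delta$, and let $v\in\mathcal M_d$. Then
$$|\langle u_\delta-u_0,v\rangle|\le C\ell^{-1/2}\|v\|_*\|u_\delta-u_0\|+C'\delta^{\gamma/3}\|v\|\big(\|y^0\|+\|u_0\|+\|u_\delta\|\big),$$
where $C$ is uniform and $C'$ is independent of $\delta$.

**Proof.** Let $t=4C_0/(\gamma\ell)$ and $\psi=\varphi(t/2)$. Then $\|\psi\|\le C\delta^{-\gamma/2}\|v\|$ and $v^t=BS_d(\cdot+t/2)\psi$. For $d'\in\{0,\delta\}$, (2.3) gives
$$\langle u_{d'},BS_{d'}(\cdot+t/2)\psi\rangle=(y^0,S_{d'}(T+t/2)\psi).$$
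Replace $S_{d'}$ by $S_d$ using Lemma 3.1, and subtract the two identities. This bounds $\langle u_\delta-u_0,v^t\rangle$ by the second term in the statement. Lemma 5.1 bounds the contribution of $v-v^t$ by the first. $\square$

**Proof of Theorem 1.1.** Let $\Delta=\|v_\delta-v_0\|$. By (5.2) and Lemma 5.2, both $\langle v_\delta-v_0,v_\delta\rangle$ and $\langle v_\delta-v_0,v_0\rangle$ are $O(\ell^{-1/2}\Delta+\delta^{\gamma/3})$. Their difference is $\Delta^2$, so $\Delta\le C\ell^{-1/2}$. Their sum is $\|v_\delta\|^2-\|v_0\|^2$, which is therefore $O(\ell^{-1})$. Taking suprema over $y^0$ gives the bound for $K_\delta-K_0$. $\square$

## 6. A constraint created by the bend

From now on we assume $(H_R)$ with $R\ge2R_0$. The large number $R_0$ depends only on $\alpha$; finitely many lower bounds on it appear below. By convexity, $\Omega$ lies in the strip $\mathbb R\times(0,1)$. Put
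$$J=(-R+R_0,R-R_0),\quad \varepsilon=\zeta(\delta),\quad b=\phi^{1-\alpha},\quad \beta=3^{1-\alpha}-b,\quad L_\delta=L-r(3\delta).$$

A hat denotes the Laplace transform in time, and $\mathcal Fu(\xi)=\int e^{-i\xi x_1}u\,dx_1$. Functions of $\xi$ act as Fourier multipliers. In this section the constants $C$ may depend on $\Omega,\phi,T$, while the constants $c$ in exponents depend only on $\alpha$.

### 6.1 Preliminaries

Let $s(x,z)$ solve $(x^\alpha s')'=zs$ with $s\sim\zeta$ at $x=0$. With $\kappa=(1-\alpha)/(2-\alpha)\in(0,\frac12]$,
$$s(x,z)=\zeta\,\Gamma(1+\kappa)(r\sqrt z/2)^{-\kappa}I_\kappa(r\sqrt z).$$
Put $\sigma(z)=s(1,z)$, and let $\mu_n$ be the Dirichlet eigenvalues of $-(x^\alpha\,\cdot\,')'$ on $(0,1)$. We use the following standard facts on Bessel functions [18]:
$$|s(x,z)|\le\zeta e^{r\operatorname{Re}\sqrt z},\qquad \sigma(z)=\zeta(1)\prod_{n\ge1}\Big(1+\frac z{\mu_n}\Big),\qquad \pi\big(n-\tfrac14\big)\le L\sqrt{\mu_n}\le\pi n,\tag{6.1}$$
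$$|\sigma(z)|\ge c(1+|z|)^{-1/2}e^{L\operatorname{Re}\sqrt z}\quad\text{on }\Sigma=\{|\arg z|\le\tfrac{3\pi}4\}\cup\{|z|\le\tfrac{\mu_1}2\}.\tag{6.2}$$
For $\operatorname{Re}z\ge0$ we have $(x^\alpha(|s|^2)')'\ge0$, so $|s(x,z)|\le|\sigma(z)|$. For real $\xi,\omega$,
$$\Big|\frac{\sigma(i\omega)}{\sigma(\xi^2\pm i\omega)}\Big|\le\exp\Big(-\frac{c\,\xi^2}{\sqrt{1+\xi^2+|\omega|}}\Big).\tag{6.3}$$
Indeed, every factor of the quotient of products has modulus at most $1$, and it suffices to keep those with $\mu_n\asymp1+\xi^2+|\omega|$.

**Lemma 6.1.** Let $g$ be analytic for $\operatorname{Re}\lambda>0$ and continuous up to the boundary, with $\|g\|\le1$.

(i) If $g$ is Banach-space valued and $\|g\|\le e^{-k}$ on a segment $E$ of the closed half-plane, then $\|g(\lambda)\|\le e^{-ck\operatorname{Re}\lambda}$ for $|\lambda|\le M$, where $c=c(E,M)>0$.

(ii) If $g$ is scalar and $|g|\le e^{-k}$ on a set meeting every subinterval of $[1,2]$ of length $M/k$, then $|g|\le e^{-ck}$ on $[1,2]$ for large $k$, where $c=c(M)>0$.

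**Proof.** Assertion (i) is the two-constants theorem together with Hopf's lemma for the harmonic measure of $E$.

For (ii), let $n=\lfloor c'k\rfloor$ with $c'$ small. Choose points $t_i$ of the set in $[1+\frac{i-1}n,1+\frac{2i-1}{2n}]$, $1\le i\le n$. Since $|t_i-t_j|\ge|i-j|/(2n)$, the Lagrange interpolant of $g$ is bounded by $C^ne^{-k}$ on $[1,2]$, with an absolute $C$. Since $|g^{(n)}|\le n!$ there, the remainder is at most $\prod_i|\lambda-t_i|\le2^{-n/4}$. $\square$

### 6.2 The flux on the bottom

Let $\lambda=i\omega$ and $W\in L^2(\Gamma^+)$. The function
$$Y_d=-\big(BG_d(1+\lambda G_d)^{-1}\big)^*W$$
solves $(\mathcal A-\lambda)Y_d=0$ in $\Omega_d$ with boundary value $\mathbf 1_{\Gamma^+}W/(A\nu\cdot\nu)$. By (2.2) and Lemma 3.1,
$$\|Y_d\|\le C\|W\|,\qquad\|Y_\delta-Y_0\|\le C\delta^\gamma(1+|\omega|)\|W\|.\tag{6.4}$$
Define
$$F_0=x_2^\alpha\partial_2Y_0\big|_{x_2=0},\qquad F_\delta=\frac{Y_\delta(\cdot,3\delta)}{\varepsilon\beta},\qquad \mathcal TW=\frac{\sigma(\lambda)}{\sigma(\xi^2-\lambda)}\big(\mathbf 1_{(-R,R)}W\big).$$
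By (6.3), $\mathcal T$ is a contraction.

**Lemma 6.2.** We have
$$\|\sigma(\lambda)F_0-\mathcal TW\|_{L^2(J)}\le Ce^{-\sqrt{|\omega|}}\|W\|,$$
$$\|F_\delta-F_0\|_{L^2(J)}\le C\delta^\gamma(1+|\omega|)^Ce^{-L_\delta\operatorname{Re}\sqrt\lambda}\|W\|.$$

**Proof.** By density, we may assume that the boundary value is Lipschitz and compactly supported in $\Gamma^+$, and that $\|W\|=1$. Write $Q$ for any quantity of the form $C(1+|\omega|)^Ce^{-L_\delta\operatorname{Re}\sqrt\lambda}$. Let $J'=(-R+R_0/2,R-R_0/2)$.

*Step 1: Expansion of $Y_0$.* For $|x_1|<R$,
$$Y_0=\frac{s(x_2,\xi^2-\lambda)}{\sigma(\xi^2-\lambda)}\big(\mathbf 1_{(-R,R)}W\big)+\sum_na_n(x_1)s(x_2,-\mu_n).$$
Here $a_n''=(\mu_n-\lambda)a_n$. Also $\|a_n\|\le Cn^C$, by (6.4) and because $s(x,-\mu_n)\ge\zeta/2$ for $r\le c/n$. Hence on $J'$
$$|a_n|+|a_n'|\le C(n+|\omega|)^Ce^{-cR_0(n+\sqrt{|\omega|})}.$$
This gives the first estimate when $R_0$ is large. From $x^\alpha s'=1+z\int_0^xs$, (6.1) and (6.2), we also get
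$$\|F_0\|_{H^1(J')}+\sup_{x_2\le3\delta}x_2^{\alpha-2}\|x_2^\alpha\partial_2Y_0(\cdot,x_2)-F_0\|_{H^1(J')}\le Q.\tag{6.5}$$

*Step 2: Correction of the boundary value.* Let $\rho_0(x_2)$ equal $1$ on $[0,\frac12]$ and $0$ near $1$. Let $\rho_\delta(x_2)$ equal $1$ on $[0,2\delta]$ and $0$ beyond $3\delta$. On $\Pi=\Omega_\delta\cap\{x_1\in J'\}$ put
$$g=\varepsilon\rho_0bF_0+\rho_\delta(Y_0-\zeta F_0),\qquad e=Y_\delta-Y_0+g.$$
Then $e$ vanishes on the top and bottom of $\Pi$. Since $b$ is Lipschitz on $J'$, (6.5) gives $\|g\|+\|g\|_V\le\varepsilon Q$, and
$$Y_\delta(\cdot,3\delta)=\varepsilon\beta F_0+e(\cdot,3\delta)+O(\varepsilon^2Q).$$
Write $e=e_1+e_2$, where $e_1\in H_0^1(\Pi)$ solves $(\mathcal A-\lambda)e_1=(\mathcal A-\lambda)g$. The energy estimate gives $\|e_1\|_V\le\varepsilon Q$. By (2.1), $\|e_1(\cdot,3\delta)\|\le\varepsilon^{3/2}Q$.

*Step 3: Contribution of the ends.* We have $(\mathcal A-\lambda)e_2=0$, and $\|e_2\|\le C\delta^\gamma(1+|\omega|)^C$ by (6.4). For a Lipschitz weight $p(x_1)$ vanishing at the ends of $J'$, testing with $p^2\bar e_2$ gives
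$$\int p^2\big(A\nabla e_2\cdot\nabla\bar e_2+|\omega||e_2|^2\big)\le8\|p'e_2\|^2.$$
Take $p=\min(t,1)e^{t\sqrt{|\omega|}/4}$ with $t=\operatorname{dist}(x_1,\partial J')$. Let $\chi_1(x_1)$ be a cutoff equal to $1$ on $J$ and supported within distance $1$ of $J$. For large $R_0$, we obtain $\|f\|\le\delta^\gamma Q$ for $f=\mathcal A(\chi_1e_2)$ on $\Pi$.

By the maximum principle, $|\chi_1e_2|$ is at most the Dirichlet solution in the strip with right side $|f|$. The Green function of $-(x^\alpha\,\cdot\,')'+\xi^2$ on $(0,1)$ is at most $\zeta(x)$. Hence $\|e_2(\cdot,3\delta)\|_{L^2(J)}\le\varepsilon\delta^\gamma Q$. Dividing by $\varepsilon\beta$ completes the proof. $\square$

Now let $w\in\mathcal N_d$ and $W=\hat w(\lambda)$. If $(\lambda_j,\varphi_j)$ is an eigenpair of $\mathcal A_d$, the corresponding coefficient of $Y_d$ is $(\hat w(\lambda),B\varphi_j)/(\lambda-\lambda_j)$. Its numerator vanishes at $\lambda_j$. So $Y_d$ is the Laplace transform of a function supported in $[0,T]$, of $L^2$ norm at most $C\|w\|$. In particular, $Y_d$ is entire and $\|Y_d(\lambda)\|\le C\|w\|$ for $\operatorname{Re}\lambda\ge0$. By interior regularity, $F_\delta$ is entire with values in $L^2(J)$ and, for fixed $\delta$, polynomially bounded in that half-plane.

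Fix a probability density $\varrho\in C_0^\infty(0,1)$ of Gevrey class $3/2$, so that $|\hat\varrho(\lambda)|\le Ce^{-c|\lambda|^{2/3}}$ for $\operatorname{Re}\lambda\ge0$. For $w\in\mathcal N_\delta$ put
$$m(\lambda)=\hat\varrho(\lambda/\ell^2),\qquad Z(\lambda)=m(\lambda)\sigma(\lambda)F_\delta(\lambda).$$
Since $|m(i\omega)|\le Ce^{-\sqrt{|\omega|}/\ell}$ and $L-L_\delta=o(1/\ell)$, Lemma 6.2 gives, on the imaginary axis,
$$\|m\sigma(F_\delta-F_0)\|_{L^2(J)}\le\frac{C\delta^{\gamma/2}\|w\|}{1+\omega^2},\qquad \|Z-m\mathcal T\hat w\|_{L^2(J)}\le C\Big(e^{-\sqrt{|\omega|}}+\frac{\delta^{\gamma/2}}{1+\omega^2}\Big)\|w\|.\tag{6.6}$$
The function $Z$ decays rapidly in the right half-plane. By the maximum principle,
$$\|Z(\lambda)\|_{L^2(J)}\le C\|w\|\qquad(\operatorname{Re}\lambda\ge0).\tag{6.7}$$

### 6.3 A one-dimensional estimate

The next lemma is the source of the exponential gain.

**Lemma 6.3.** There are $C_2,c_2>0$, depending only on $\alpha$, with the following property. Let $\delta$ be small and $20\ell\le k\le\ell^2$. Let $u(\lambda,\cdot)\in H^2(3\delta,1)$ be analytic and polynomially bounded on $\operatorname{Re}\lambda\ge0$. Suppose that there
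$$-(x^\alpha u')'+(k^2-\lambda)u=f,$$
$$|u(\lambda,1)|\le1,\qquad|u(\lambda,3\delta)|\le|1+\lambda|e^{-L\operatorname{Re}\sqrt\lambda},\qquad\|f(\lambda)\|\le e^{-C_2k}.$$
Then $|u(\lambda,3\delta)|\le e^{-c_2k-L\operatorname{Re}\sqrt\lambda}$ for $\operatorname{Re}\lambda\ge k^2/10$ and $|\lambda|\le10k^2$.

**Proof.** *Step 1: Spectral data.* Let $s_*(x,z)$ and $\Psi_*(x,z)$ solve $(x^\alpha y')'=zy$ on $(3\delta,1)$, with
$$s_*(3\delta)=0,\quad (x^\alpha s_*')(3\delta)=1,\qquad\Psi_*(3\delta)=1,\quad\Psi_*(1)=0.$$
Let $\mu_n^*$ be the Dirichlet eigenvalues on this interval. In the variable $r$, the Liouville potential is $(\kappa^2-\frac14)r^{-2}\le0$. Hence
$$\mu_n\le\mu_n^*\le(\pi n/L_\delta)^2.\tag{6.8}$$
Comparing the product expansion of $s_*(1,z)$ with that of $\sinh$, we get
$$|s_*(1,z)|\ge c|z|^{-1/2}e^{L_\delta\operatorname{Re}\sqrt z}\qquad(\operatorname{Re}z\ge1).$$

Put $p_n=\|s_*(\cdot,-\mu_n^*)\|^{-2}$. For this eigenfunction, $s_*^2+x^\alpha s_*'^2/\mu_n^*$ is nonincreasing, so $p_n\ge ce^{-\ell}$. Green's formula gives $\int\Psi_*(x,z)s_*(x,-\mu_n^*)\,dx=1/(z+\mu_n^*)$. Therefore $\|\Psi_*\|\le1$ for $\operatorname{Re}z\ge0$, and
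$$M(z):=-(x^\alpha\Psi_*')(3\delta)=M(0)+\sum_n\frac{p_nz}{\mu_n^*(z+\mu_n^*)},\qquad\sum_n\frac{p_n}{\mu_n^{*2}}\le1.$$
With $z=k^2-\lambda$, Green's formula also gives
$$(x^\alpha u')(\lambda,3\delta)=\frac{u(\lambda,1)}{s_*(1,z)}-M(z)u(\lambda,3\delta)+\int f\Psi_*.\tag{6.9}$$

*Step 2: A sum of nonnegative residues.* By treating $u(\lambda)\pm\overline{u(\bar\lambda)}$ separately, we may assume that $u$ is real for real $\lambda$. Put
$$h(\lambda)=\frac{e^{L\sqrt\lambda}u(\lambda,3\delta)}{1+\lambda},\qquad g(\lambda)=h(\lambda)\exp\Big(L_\delta\sqrt{k^2+\lambda}-\tfrac1{10}k^{-1/3}\lambda^{2/3}\Big).$$
Then $|h|\le1$, and $g$ decays rapidly in the right half-plane. The substitution $\omega=k^2t$ shows that $\int|g(i\omega)|\,d\omega\le e^{C_2k}$ for a suitable $C_2=C_2(\alpha)$. This fixes $C_2$.

Multiply (6.9) by $g$ and integrate over the imaginary axis. The left side gives $0$ by Cauchy's theorem. The first and third terms on the right give $O(k^2)$. In the second we integrate the series for $M$ term by term, picking up residues at $t_n=k^2+\mu_n^*$. Thus
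$$\sum_np_n(1+t_n)\,h(t_n)^2\exp\Big(L_\delta\sqrt{k^2+t_n}-L\sqrt{t_n}-\tfrac1{10}k^{-1/3}t_n^{2/3}\Big)\le Ck^2.$$
Every term is nonnegative. Since $L\ge1$ and $\sqrt3-\sqrt2-2^{2/3}/10>0.15$, the exponent is at least $0.15k$ when $t_n\le2k^2$. As $p_n\ge ce^{-k/20}$, we get $|h(t_n)|\le e^{-k/25}$ for these $n$.

By (6.1) and (6.8), the points $t_n/k^2$ meet every subinterval of $[1,2]$ of length $C(\alpha)/k$. Applying Lemma 6.1(ii) and then (i) to $h(k^2\,\cdot)$ finishes the proof. $\square$

### 6.4 Smallness near the bend

**Proposition 6.1.** There are $C_1,c_1>0$ and an interval $I\subset(0,1)$, depending only on $\alpha$, with the following property. Put $k_0=C_1\ell$. For small $\delta$ and all $w\in\mathcal N_\delta$,
$$\|Z(\lambda_0)\|_{L^2(I)}\le e^{-c_1\ell}\|w\|,\qquad k_0^2\le\lambda_0\le4k_0^2.$$

**Proof.** Let $\|w\|=1$ and $C_1=\max(40,4/c_2)$. We choose $\eta$ small, then $\theta\le\frac12$ small, then $R_0$ large. Let $\chi_0\in C_0^\infty(-R_0,R_0)$ equal $1$ on $[-R_0/2,R_0/2]$, and put $\mathcal G=\chi_0e^{-\theta k_0x_1^2}$.

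*Step 1: $\mathcal F(\mathcal G\beta Z(\lambda_0))=O(e^{-c\ell})$ on $[k_0,2k_0]$.* Fix $\xi_0\in[k_0,2k_0]$ and put
$$k=\xi_0-2\eta k_0,\qquad\Xi=[\xi_0-\eta k_0,\xi_0+\eta k_0],\qquad a(\xi)=e^{-(\xi-\xi_0)^2/(4\theta k_0)}.$$
On the rectangle $\Xi+i[-\eta k_0/2,\eta k_0/2]$ we have $\operatorname{Re}(\xi^2-k^2)\ge0$ and $|\xi^2-k^2|\le13\eta k_0^2$.

The function $\mathcal Y(\lambda,\xi,x_2)=m(\lambda)\mathcal F(\chi_0Y_\delta(\lambda))$ satisfies, for $x_2>2\delta$,
$$-(x_2^\alpha\mathcal Y')'+(\xi^2-\lambda)\mathcal Y=m(\lambda)\int e^{-i\xi x_1}(\chi_0''-2i\xi\chi_0')Y_\delta(\lambda)\,dx_1.$$
For $\lambda'$ on the circle $|\lambda'-\lambda_0|=20\eta k_0^2$, define
$$u_{\lambda'}(\lambda,x_2)=\int_\Xi\frac{\mathcal Y(\lambda+\xi^2-k^2,\xi,x_2)}{\lambda'+\xi^2-k^2-\lambda_0}\,a(\xi)\,d\xi.$$
This function solves the equation of Lemma 6.3. By (6.2) and (6.7), it satisfies the two boundary bounds of that lemma up to a factor $Ck^C$. Here we use that adding a nonnegative number to $\lambda$ does not decrease $\operatorname{Re}\sqrt\lambda$.

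Its source term involves only $|x_1|\ge R_0/2$. For $\pm x_1>0$, deform $\Xi$, with its endpoints fixed, to three sides of a rectangle reaching $\operatorname{Im}\xi=\mp\eta k_0/2$. This gives
$$\|f\|\le Ck^C\Big(e^{-3\eta^2k_0/(16\theta)}+e^{\eta^2k_0/(16\theta)-\eta R_0k_0/4}\Big)\le e^{-C_2k},$$
by the choice of $\theta$ and $R_0$. Since $|\sqrt{\lambda'}-\sqrt{\lambda_0}|\le20\eta k_0$, Lemma 6.3 yields, for small $\eta$,
$$|u_{\lambda'}(\lambda',3\delta)|\le e^{-c_2k_0/2-L\sqrt{\lambda_0}}.$$
By Cauchy's formula,
$$\frac1{2\pi i}\oint u_{\lambda'}(\lambda',3\delta)\,d\lambda'=\frac\varepsilon{\sigma(\lambda_0)}\int_\Xi\mathcal F(\chi_0\beta Z(\lambda_0))\,a\,d\xi.$$
As $\varepsilon\ge e^{-\ell}$ and $c_2k_0\ge4\ell$, the integral over $\Xi$ is $O(e^{-c\ell})$. So is the integral over $\mathbb R\setminus\Xi$, by the decay of $a$. Their sum is $2\sqrt{\pi\theta k_0}\,\mathcal F(\mathcal G\beta Z(\lambda_0))(\xi_0)$.

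*Step 2: $\mathcal F(\mathcal GZ(\lambda_0))=O(e^{-c\ell})$ in $(L^2\cap L^\infty)(|\xi|\ge k_0)$.* First take $\lambda\in i[k_0^2,2k_0^2]$. By (6.6),
$$\mathcal GZ=me^{-\theta k_0x_1^2}\mathcal T\hat w+O(e^{-c\ell})\quad\text{in }L^1\cap L^2.$$
By (6.3), $\mathcal F\mathcal T\hat w=O(e^{-c\ell})$ in $L^2(|\xi|\ge k_0/2)$. Convolution with the Gaussian proves the claim for these $\lambda$. Lemma 6.1(i) and (6.7) carry it to $\lambda_0$.

*Step 3: Use of the flat part.* Since $\beta+b$ is constant, Steps 1 and 2 show that $p=(b-1)\mathcal GZ(\lambda_0)$ satisfies $\mathcal Fp=O(e^{-c\ell})$ on $[k_0,2k_0]$. The function $p$ is supported in $\{x_1\ge0\}$, so $\mathcal Fp$ is bounded and analytic in the lower half-plane. By Lemma 6.1(i), it is $O(e^{-c\ell})$ on $[-k_0,k_0]-ik_0$.

Thus $\mathcal F(e^{-k_0x_1}p)$ is exponentially small for $|\xi|\le k_0$, while $\mathcal F(\mathcal GZ(\lambda_0))$ is exponentially small for $|\xi|\ge k_0$. Parseval's identity gives
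$$\int(b-1)e^{-k_0x_1}|\mathcal GZ(\lambda_0)|^2dx_1\le Ce^{-c_3k_0}$$
with $c_3=c_3(\alpha)\in(0,1]$. On $I=(c_3/8,c_3/4)$ we have $\inf(b-1)>0$ and $e^{-k_0x_1}\mathcal G^2\ge e^{-c_3k_0/2}$. The proposition follows. $\square$

## 7. Lower bounds

### 7.1 A model control

We construct an element of $\mathcal M_0$ whose high frequencies violate Proposition 6.1. For real $\chi\in C_0^\infty(J)$ put
$$\sigma_1(z)=\frac{\sigma(z)}{z+\mu_1},\qquad\psi_\lambda=\sigma_1(-\lambda)\chi-\sigma_1'(-\lambda)\chi'',$$
$$[\chi]=\|\chi''\|_{H^2}+\sum_{j\le4}\|e^{-c_0(R-|x_1|)}\chi^{(j)}\|,$$
where $c_0=c_0(\alpha)>0$ is small. Let $s_1>0$ be the normalized eigenfunction for $\mu_1$.

For $\varphi=\sum a_j\varphi_j\in\mathcal E_0$ and an $L^2(\Gamma^+)$-valued function $P$, write
$$\{P,\varphi\}=\sum_ja_j(P(\lambda_j),B\varphi_j).$$
If $p\in L^2(0,\infty;L^2(\Gamma^+))$, then by (5.1)
$$|\{\hat p,\varphi\}|=\Big|\int_0^\infty(p(\tau),BS_0(\tau)\varphi)\,d\tau\Big|\le C\|p\|\|O_0\varphi\|.\tag{7.1}$$

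**Lemma 7.1.** There is $v_\chi\in L^2(0,\infty;L^2(\Gamma^+))$, linear in $\chi$ and independent of $T$, with the following properties.

(i) For $\lambda=i\omega$ and all $W$, we have $(W,\hat v_\chi(\lambda))=\int F_0\psi_{-\lambda}\,dx_1$. For every $T$, the restriction of $v_\chi$ to $(0,T)$ lies in $\mathcal M_0$.

(ii) On the imaginary axis, $\lambda\mathcal T\hat v_\chi(\lambda)$ is bounded and tends to $-\chi$ in $L^2$ as $|\lambda|\to\infty$.

(iii) There are $c_4=c_4(\alpha)>0$ and a uniform $C$ such that
$$\big|\{\lambda\hat v_\chi,\varphi\}+c_4(\chi s_1,S_0(1)\varphi)\big|\le C[\chi]\,\|O_0\varphi\|,\qquad\varphi\in\mathcal E_0.$$

**Proof.** *Step 1: Two solutions in the strip.* Let $\Psi(\cdot,z)$ solve $(x^\alpha\Psi')'=z\Psi$ with $\Psi(0)=1$, $\Psi(1)=0$. Its eigenfunction coefficients are those of $\Psi(\cdot,0)$ multiplied by $\mu_n/(\mu_n+z)$. So it is bounded in $L^2(0,1)$ for $z\in\Sigma$. For $\operatorname{Re}\lambda\ge0$ put
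$$X_+=\Psi(x_2,\xi^2+\lambda)\psi_\lambda,\qquad X_-=\frac{s(x_2,\xi^2-\lambda)}{\sigma(\xi^2+\lambda)}\chi,\qquad\Theta(\lambda,\xi)=\frac{\sigma(\xi^2-\lambda)}{\sigma(\xi^2+\lambda)}.$$
Then $(\mathcal A\pm\lambda)X_\pm=0$. The function $X_-$ vanishes on the bottom and equals $\Theta\chi$ on the top.

If $|\operatorname{Im}\xi|\le c_0(1+\sqrt{|\lambda|})$, then $\xi^2+\lambda\in\Sigma$. Note that $|\operatorname{Re}\sqrt z-\operatorname{Re}\sqrt{z'}|\le\sqrt{|z-z'|}$. By (6.1) and (6.2), the multipliers taking $\chi$ to $X_\pm$ and $\Theta\chi$ are therefore bounded by $C(1+|\xi|)^2e^{C\sqrt{|\lambda|}}$ in this complex strip.

Let $\chi_R\in C_0^\infty(-R,R)$ equal $1$ for $|x_1|\le R-1$, and put $\Lambda_0=4\sqrt{C_0}$. Shift the $\xi$-contour to the edges of the strip and use Plancherel's theorem. For large $R_0$ we obtain
$$\|[\mathcal A,\chi_R]X_\pm\|+\|(1-\chi_R)\Theta\chi\|\le Ce^{-\Lambda_0\sqrt{|\lambda|}}[\chi].\tag{7.2}$$

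*Step 2: Definition of $v_\chi$.* The function
$$X=\chi_RX_+-(\mathcal A_0+\lambda)^{-1}[\mathcal A,\chi_R]X_+$$
solves $(\mathcal A+\lambda)X=0$ in $\Omega$. It equals $\psi_\lambda$ on the bottom and $0$ on the rest of the boundary. Define $\hat v_\chi=-BX$. By (2.2) and (7.2),
$$\hat v_\chi=\chi_R\,\frac{\sigma_1(-\lambda)+\xi^2\sigma_1'(-\lambda)}{\sigma(\xi^2+\lambda)}\chi+O\big(e^{-\Lambda_0\sqrt{|\lambda|}}[\chi]\big).$$

For $\operatorname{Re}z\ge0$ we have $\sum_n|z+\mu_n|^{-1}\le C(1+|z|)^{-1/2}$. Hence $|\sigma'/\sigma|\le C(1+|z|)^{-1/2}$ and $|\sigma_1''/\sigma_1|\le C(1+|z|)^{-1}$. Let $\lambda=i\omega$. Since $|\sigma_1(t-\lambda)|$ increases with $t\ge0$, Taylor's formula gives
$$\sigma_1(-\lambda)+\xi^2\sigma_1'(-\lambda)=\sigma_1(\xi^2-\lambda)\Big(1+O\Big(\frac{\xi^4}{1+|\omega|}\Big)\Big).$$
Also $|\Theta|=1$ and $|\Theta(\lambda,\xi)-\Theta(\lambda,0)|\le C\xi^2$. With $U(\lambda)=\Theta(\lambda,0)/(\mu_1-\lambda)$, we conclude that
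$$\lambda\hat v_\chi=-\chi_R\Theta\chi+\mu_1U\chi+O\Big(\frac{[\chi]}{1+|\lambda|}\Big).\tag{7.3}$$
All terms are analytic and $O(e^{C\sqrt{|\lambda|}})$ in the right half-plane. By the Phragmén–Lindelöf principle, (7.3) holds there and its terms are bounded. So $\hat v_\chi$ is the transform of an $L^2$ function on $(0,\infty)$. Since $\sigma(\lambda)/\sigma(\xi^2+\lambda)\to1$ boundedly on the axis, (7.2) and (7.3) give (ii).

*Step 3: Proof of (i).* We also have $X=\rho_0\psi_\lambda-(\mathcal A_0+\lambda)^{-1}(\mathcal A+\lambda)(\rho_0\psi_\lambda)$. The definition of $Y_0$ and Green's formula give, on the axis,
$$(W,\hat v_\chi)=-\int_\Omega Y_0\,(\mathcal A-\lambda)(\rho_0\psi_{-\lambda})=\int F_0\psi_{-\lambda}\,dx_1.$$
If $W=\hat w$ with $w\in\mathcal N_0$, the middle expression is analytic and $O(e^{C\sqrt{|\lambda|}})$ in the right half-plane. Its integral against $\hat\varrho(t\lambda)$ over the axis vanishes for every $t>0$. Letting $t\to0$ gives $\langle w,v_\chi\rangle=0$.

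*Step 4: Proof of (iii).* Put $h=(1-e^{\mu_1-\lambda})/(\mu_1-\lambda)$, so that $U=e^{\mu_1-\lambda}U+h\,\Theta(\lambda,0)$. By (7.3),
$$\lambda\hat v_\chi=\mu_1e^{\mu_1-\lambda}U\chi+(\mu_1h-1)\chi_R\Theta\chi+\hat p,\qquad\|p\|\le C[\chi].\tag{7.4}$$
The last term is covered by (7.1).

For the middle term, write $(\mu_1h-1)[\mathcal A,\chi_R]X_-=\hat g$. Inverting on the line $\operatorname{Re}\lambda=\Lambda_0^2/(16\tau^2)$ and using (7.2), we get $\|g(\tau)\|\le Ce^{-C_0/\tau}[\chi]$. Green's formula for $\chi_RX_-(\lambda_j)$ and $\varphi_j$ gives
$$\{(\mu_1h-1)\chi_R\Theta\chi,\varphi\}=\int_0^\infty(g(\tau),S_0(\tau)\varphi)\,d\tau.$$
By (5.1), this is $O([\chi]\|O_0\varphi\|)$.

For the first term of (7.4), let
$$q(\lambda,x_2)=\frac1{\mu_1-\lambda}\Big(\frac{s(x_2,-\lambda)}{\sigma(\lambda)}-\frac{s(x_2,-\mu_1)}{\sigma(\mu_1)}\Big).$$
This function is analytic in the right half-plane. It is $O((1+|\lambda|)^{-1})$ on the axis, and hence in the half-plane. The function $\chi q$ equals $U\chi$ on the top, vanishes on the rest of $\partial\Omega$, and satisfies
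$$(\mathcal A-\lambda)(\chi q)=-\chi''q-c'\chi s_1,\qquad c'=\|s(\cdot,-\mu_1)\|/\sigma(\mu_1).$$
Green's formula now gives
$$\{e^{-\lambda}U\chi,\varphi\}=-c'(\chi s_1,S_0(1)\varphi)+O\big(\|\chi''\|\,\|S_0(1)\varphi\|\big).$$
This proves (iii) with $c_4=c'\mu_1e^{\mu_1}$. $\square$

By (5.1), assertion (iii) implies
$$\big|\langle v_\chi,O_0\mathcal A\varphi\rangle+c_4(\chi s_1,S_0(1)\varphi)\big|\le C\big([\chi]+\|v_\chi\|_{L^2(T,\infty)}\big)\|O_0\varphi\|.\tag{7.5}$$
In particular, $\|v_\chi\|_*<\infty$.

### 7.2 A criterion for slow convergence

**Proposition 7.1.** There is a uniform constant $c_*>0$ such that (1.2) holds for all small $\delta$ whenever
$$\|v_0(y^0)-v_\chi\|_*<c_*\int_I\chi\tag{7.6}$$
for some $\chi\in C_0^\infty(J)$.

**Proof.** Normalize $\int_I\chi=1$ and put $v'=v_0-v_\chi|_{(0,T)}\in\mathcal M_0$. Let $u$ be a null control on $\Omega_\delta$ and $\Delta=\|u-v_0\|$. We may assume $\Delta\le1$. Below, $C$ is uniform, while $O(\cdot)$ and $o(\cdot)$ may depend on all the fixed data.

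*Step 1: Reduction to $\mathcal N_\delta$.* Let $\rho(\tau)$ be smooth, equal to $1$ for $\tau\le T_1/2$ and to $0$ for $\tau\ge T_1$. Put $t_1=T_1/16$. Writing $\rho v_0=v_0-(1-\rho)v_0$, we find $z\in L^2(\Omega)$ with $\langle\rho v_0,O_0\varphi\rangle=(z,S_0(4t_1)\varphi)$.

Take a probability density $\varrho_1\in C_0^\infty(2t_1,3t_1)$. Let $g$ be the convolution of $\varrho_1$ with a null control in time $t_1$ for $\hat\varrho_1(\mathcal A_0)^{-1}S_0(3t_1)z\in L^2(\Omega)$. Then $g$ is smooth in time, and $w^0=\rho v_0-g\in\mathcal N_0$. So $\tilde v=v_0-w^0$ is a null control for $y^0$ on $\Omega$ that vanishes on $(0,2t_1)$.

For $\varphi\in\mathcal E_\delta$ and $\psi=S_\delta(t_1)\varphi$,
$$\langle u-\tilde v,O_\delta\varphi\rangle=(y^0,S_\delta(T-t_1)\psi)-\int_{2t_1}^T(\tilde v(\tau),BS_\delta(\tau-t_1)\psi)\,d\tau.$$
The right side vanishes for every $\psi\in L^2(\Omega)$ if $S_\delta$ is replaced by $S_0$. By Lemma 3.1 and (5.1), it is $O(\delta^\gamma)\|O_\delta\varphi\|$. Hence the projection $w$ of $u-\tilde v$ onto $\mathcal N_\delta$ satisfies
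$$w=w^0+(u-v_0)+O(\delta^\gamma).\tag{7.7}$$

*Step 2: The distance between the controls.* Let $\Lambda=C_3\ell$, where $C_3=C_3(\alpha)$ is chosen below. With $Z$ associated with $w$, put
$$f(\lambda)=\frac\lambda{\lambda+\Lambda}\int_IZ(\lambda)\,dx_1,\qquad E(\lambda)=f(\lambda)+\frac1{\lambda+\Lambda}.$$
Both functions lie in the Hardy space of the right half-plane, which we norm with $d\omega/2\pi$.

The multiplier $\lambda/(\lambda+\Lambda)$ maps a function $p$ to $\int_0^\infty\Lambda e^{-\Lambda t}(p-p(\cdot-t))\,dt$. We have $w^0-v_\chi=\rho v'+\big((\rho-1)v_\chi-g\big)$, and the second summand lies in $H^1(\mathbb R;L^2(\Gamma^+))$. By Lemma 5.1 and (7.7),
$$\Big\|\frac\lambda{\lambda+\Lambda}(\hat w-\hat v_\chi)\Big\|\le\Delta+Cc_*\Lambda^{-1/2}+o(\Lambda^{-1/2}).$$
Combine this with (6.6), Lemma 7.1(ii), $|m|\le1$ and $|1-m(i\omega)|\le|\omega|/\ell^2$. We obtain
$$\|E\|\le\Delta+Cc_*\Lambda^{-1/2}+o(\Lambda^{-1/2}).\tag{7.8}$$

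Suppose that $\|E\|\le\frac14\Lambda^{-1/2}$. Since $|E(\lambda)|\le\|E\|(2\operatorname{Re}\lambda)^{-1/2}$, we then have $\Lambda|f|\le1$ on $\operatorname{Re}\lambda\ge\Lambda/2$, and $\Lambda|f(\Lambda)|\ge\frac14$. By Proposition 6.1, the function $\Lambda f(\Lambda/2+k_0^2\,\cdot)$ is at most $e^{-c_1\ell/2}$ in modulus on $[1,2]$. Lemma 6.1(i), at the point $\Lambda/(2k_0^2)$, gives $\Lambda|f(\Lambda)|\le e^{-cC_3}$ with $c=c(\alpha)$. For large $C_3$ this is a contradiction.

Hence $\|E\|>\frac14\Lambda^{-1/2}$. If $c_*$ is small, (7.8) gives
$$\Delta\ge\tfrac18(C_3\ell)^{-1/2}.\tag{7.9}$$

*Step 3: The cost.* Take $u=v_\delta$, which is allowed by Theorem 1.1. Then
$$\|v_\delta\|^2-\|v_0\|^2=\Delta^2+2\langle v_\delta-v_0,v'\rangle+2\langle v_\delta-v_0,v_\chi\rangle.$$
By Lemma 5.2, the first inner product is at most $Cc_*\ell^{-1/2}\Delta+O(\delta^{\gamma/3})$ in modulus.

For the second, put $\bar v=\int\varrho(t)\,v_\chi^{t/\ell^2}dt\in\mathcal M_0$. Lemma 5.1 gives $\|v_\chi-\bar v\|_{\mathcal U}=O(1/\ell)$. We have $\langle w^0,\bar v\rangle=0$. By Plancherel's theorem and Lemma 7.1(i), with $W=\hat w$,
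$$\langle w,\bar v\rangle=\frac1{2\pi}\int_{\mathbb R}m(i\omega)\int_JF_0\,\psi_{-i\omega}\,dx_1\,d\omega.$$
Since $\|\psi_{-\lambda}\|=O(|\sigma(\lambda)|)$, (6.6) lets us replace $F_0$ by $F_\delta$ with an error $O(\delta^{\gamma/2})$. The new integral vanishes by Cauchy's theorem. By (7.7),
$$\langle v_\delta-v_0,v_\chi\rangle=O(\Delta/\ell+\delta^{\gamma/2}).$$
After decreasing $c_*$, (7.9) gives $\|v_\delta\|^2-\|v_0\|^2\ge\Delta^2/2$ for small $\delta$. $\square$

### 7.3 Proofs of the main lower bounds

**Proof of Theorem 1.2.** Let $R_1=2R_0$, and choose $\chi$ with $\int_I\chi=1$. Since $\|v_\chi\|_*<\infty$, there is $p\in\mathcal M_0$ with $\langle v_\chi,O_0\mathcal A\varphi\rangle=\langle p,O_0\varphi\rangle$ for all $\varphi\in\mathcal E_0$.

The controls $v_0(y)$, $y\in L^2(\Omega)$, are dense in $\mathcal M_0$. Indeed, if $B\varphi(\cdot)\in\mathcal M_0$ is orthogonal to all of them, then $\varphi(T)=0$ by (2.3). Hence $\varphi=0$, because the semigroup is injective.

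Choose $y$ with $\|v_0(y)-p\|<c_*$ and put $y^0=G_0y$. Then
$$\|v_0(y^0)-v_\chi\|_*=\|v_0(y)-p\|<c_*.$$
By (5.2), condition (7.6) is open in $y^0$. Proposition 7.1 completes the proof. $\square$

**Proof of Theorem 1.3.** The upper bound is Theorem 1.1. For the lower bound, we verify (7.6) for a datum that attains $K_0$. Let $T\ge2$, so that uniform constants depend only on $\alpha$.

*Step 1: The first eigenfunction.* Let $\Phi>0$ be the first eigenfunction of $\mathcal A_0$, with $\|\Phi\|^2=R$, and put $a(x_1)=\int_0^1\Phi s_1\,dx_2$. Domain monotonicity gives $0<\lambda_1-\mu_1\le\pi^2/(4R^2)$. Expanding the energy in transversal eigenfunctions, we get
$$\|a'\|^2+(\mu_2-\mu_1)\|\Phi-as_1\|^2\le(\lambda_1-\mu_1)R\le C/R.$$
In particular, $a(x_1)^2\le C(R+1-|x_1|)/R$. On $(-R,R)$ we have $-a''=(\lambda_1-\mu_1)a$, so $a$ is positive and concave there. Since $\int_{-R}^Ra^2\ge R-C/R$, it follows that $a\ge\frac18$ on $I$ for large $R$.

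Let $\chi$ be $a$ times a cutoff in $C_0^\infty(J)$ that equals $1$ for $|x_1|\le R-R_0-1$. The preceding estimates give
$$[\chi]+\|\Phi-\chi s_1\|\le CR^{-1/2},\qquad\int_I\chi\ge|I|/8.\tag{7.10}$$

*Step 2: The extremal datum.* The map $y\mapsto v_0(y)$ is compact. So there is $y_T$ with $\|y_T\|=1$ and $\|v_0(y_T)\|^2=K_0$. Testing the observability inequality with $\Phi$, and using (2.3) and (5.1), we get
$$c(\Omega)e^{-2\lambda_1T}\le K_0\le C\|S_0(T-1)y_T\|^2.$$
Since $\lambda_2>\lambda_1$, the number $|(y_T,\Phi)|$ stays away from $0$ as $T\to\infty$. Hence a nonzero multiple $y^0$ of $y_T$ satisfies
$$\mathcal AS_0(T-1)y^0=-c_4\Phi+o(1)\quad\text{in }L^2(\Omega)\text{ as }T\to\infty.$$

By (2.3), $\langle v_0(y^0),O_0\mathcal A\varphi\rangle=(\mathcal AS_0(T-1)y^0,S_0(1)\varphi)$. Comparing with (7.5) and using (7.10), we obtain
$$\|v_0(y^0)-v_\chi\|_*\le CR^{-1/2}+o(1)\qquad(T\to\infty).$$
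Choose first $R_2$ and then $T_0$ so large that the right side is less than $c_*|I|/8$. Proposition 7.1 and homogeneity give, for all small $\delta$,
$$K_\delta\ge\|v_\delta(y_T)\|^2\ge K_0+\frac c{|\log\delta|}.\qquad\square$$
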